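\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Rates for Mixtures of Overlapping Log-Concave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $n$-sample from a mixture of $K$ log-concave densities on $\R^d$, each bounded above by $M$ and bounded below by $1/M$ on the unit ball. The dimension is fixed, and so is $M$, which exceeds both $1$ and the volume of the ball. We study how the minimax risk in squared Hellinger distance depends on $K$. On the line it is of order $K^{2/5}n^{-4/5}\wedge n^{-2/3}$, and the same holds for $s$-concave components with $s>-1$. In the plane it is of order $(K\log n)^{1/3}n^{-2/3}$ when $K\le n^\gamma$ for a fixed $\gamma<1/3$. For $d\ge4$ it is of order $n^{-2/(d+1)}$ whatever $K$. In the remaining cases we determine it up to a logarithmic factor. The upper bounds are achieved by a single robust estimator which does not require $K$. The case $K=1$ yields the exact minimax rate $n^{-2/3}(\log n)^{1/3}$ over all bivariate log-concave densities.
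\end{abstract}

\section{Introduction}

A finite mixture has a density of the form
\begin{equation}\label{eq:mix}
p=\sum_{k=1}^K w_kf_k,\qquad w_k\ge0,\quad w_1+\dots+w_K=1 .
\end{equation}
When no parametric model is available for the emission densities $f_k$, one may assume that they are log-concave, as Cule \emph{et al} \cite{CSS} do for clustering. This paper is about the statistical cost of increasing $K$ in such a model.

Lecestre \cite{Lec} extended the $\rho$-estimators of Baraud \& Birg\'e \cite{BB} to finite mixtures. His nonparametric example takes the $f_k$ in the class $\cP_{M,s}$ of Doss \& Wellner \cite{DW}, which consists of the $s$-concave densities on $\R$ that are at most $M$ everywhere and at least $1/M$ on $[-1,1]$. His Corollary 1 bounds the squared Hellinger risk by a multiple of $Kn^{-4/5}[1+\log(Kn)]$. For arbitrary univariate log-concave components, Compton \& Li \cite{CL} recently obtained $(K\log n/n)^{4/5}$, following the results in total variation of Chan \emph{et al} \cite{CDSS} and Acharya \emph{et al} \cite{ADLS}. Ashtiani \emph{et al} \cite{ABM} treat the multivariate case in total variation. All these bounds require a sample size that grows at least linearly with $K$. This is unavoidable if the components may have disjoint supports, but the elements of $\cP_{M,s}$ overlap.

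For a single log-concave density on $\R^d$, $d\ge2$, Kim \& Samworth \cite{KS} proved the lower bound $n^{-2/(d+1)}$. The maximum likelihood estimator attains it up to a factor $\log n$, by \cite{KS} for $d\le3$ and by Kur \emph{et al} \cite{KDR} for $d\ge4$. In the plane the gap comes from the entropy, which \cite{KS} locates between $\epsilon^{-1}$ and $\epsilon^{-1}\log^{3/2}(1/\epsilon)$; see also Gao \& Wellner \cite{GW}.

We determine the minimax rate in Lecestre's example for all $K$ and $n$, and we study the same model in higher dimension. Up to constants, the rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
dimension & components & minimax risk\\ \hline
$d=1$ & any $K$ & $K^{2/5}n^{-4/5}\wedge n^{-2/3}$\\
$d=2$ & $K\le n^\gamma$, $\gamma<1/3$ fixed & $(K\log n)^{1/3}n^{-2/3}$\\
$d=2$ & any $K$ & $K^{1/3}n^{-2/3}\wedge n^{-5/9}$, up to logarithms\\
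$d=3$ & any $K$ & $n^{-1/2}$, up to logarithms\\
$d\ge4$ & any $K$ & $n^{-2/(d+1)}$
\end{tabular}
\end{center}
Thus the factor $K\log(Kn)$ in \cite{Lec} can be lowered to $K^{2/5}$, and no further as long as $K\le n^{1/3}$. The exponent of $K$ drops to $1/3$ in the plane and vanishes from dimension three on. In the plane a logarithm is necessary even for one component, and we deduce that the minimax rate for bivariate log-concave densities lies strictly between the two bounds of \cite{KS}.

The planar lower bound perturbs $K$ translates of a density which is steep at $\log(en/K^3)$ different scales near the boundary of a disc. Perturbations of different components overlap, and we use a version of Assouad's lemma that does not need orthogonality. For the upper bounds in dimension $d\ge2$, we borrow Maurey's sampling method \cite{Pis} from the theory of convex hulls. In particular, Carl \emph{et al} \cite{CKP} showed that in a Hilbert space, taking the convex hull preserves an entropy exponent larger than $2$, which explains why $K$ disappears for $d\ge4$. The Hellinger distance is not Hilbertian in the density, and it magnifies the regions covered by few components. Two geometric lemmas control these regions.

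Section \ref{sec:frame} introduces the model. Section \ref{sec:upper} contains the entropy bounds, the estimator and its deviation inequality. The lower bounds and the resulting rates are in Section \ref{sec:lower}. The proofs are in the appendices, the last of which proves the lemmas.

\section{The statistical framework}\label{sec:frame}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with laws $P_1^*,\dots,P_n^*$ and joint law $\mathbf P^*$. We identify a Lebesgue density with its distribution. The squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We write $\mathbf h^2(\mathbf P^*,q)=\sum_{i}h^2(P_i^*,q)$, and $\mathbf h^2(\mathbf P^*,\cQ)$ for its infimum over $q\in\cQ$.

Let $\chi_s(y)=(y^s-1)/s$ for $s\ne0$ and $\chi_0=\log$. A function $f\ge0$ is \emph{$s$-concave} if $\{f>0\}$ is convex and $\chi_s\circ f$ is concave on this set. The condition gets stronger as $s$ increases, and $s=0$ is log-concavity. Let $B$ be the closed unit ball of $\R^d$. We denote by $\cP_{M,s}$ the set of upper semicontinuous $s$-concave densities such that
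\[
f\le M\ \text{ on }\R^d\qquad\text{and}\qquad f\ge1/M\ \text{ on }B .
\]
The model $\cQ_K$ is the set of mixtures \eqref{eq:mix} with all $f_k$ in $\cP_{M,s}$. The Hellinger closure of $\bigcup_K\cQ_K$ is denoted by $\cQ_\infty$; it contains the continuous mixtures. For $K\in\{1,2,\dots,\infty\}$, the minimax risk is
\[
\cR_n(K)=\inf_{\hat p}\sup_{p\in\cQ_K}\E_p\left[h^2(p,\hat p)\right],
\]
where the data are i.i.d.\ with density $p$ under $\E_p$. We use $|A|$ for the volume of $A$, or for its cardinality if $A$ is a finite family. The following holds throughout.

\begin{assumption}\label{ass}
We have $M>1\vee|B|$. Either $d=1$ and $s>-1$, or $d\ge2$ and $s\ge0$.
\end{assumption}

The positive constants $c$ and $C$ may change from line to line and depend on $d$, $M$ and $s$ only. We write $a\asymp b$ if $cb\le a\le Cb$. Covering numbers are denoted by $N(\epsilon,\cdot,\cdot)$, and their logarithms are called entropies.

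\section{Estimation on the mixture model}\label{sec:upper}

\subsection{The entropy of the model}

For $\epsilon\in(0,1]$ and $L=\log(2/\epsilon)$, we set
\[
E_d(K,\epsilon)=\begin{cases}
\sqrt{K/\epsilon}\wedge\epsilon^{-1},&d=1,\\
\big(\epsilon^{-1}\sqrt{KL}\big)\wedge\big(\epsilon^{-8/5}L\big),&d=2,\\
\epsilon^{-2}L^4,&d=3,\\
\epsilon^{-(d-1)},&d\ge4.
\end{cases}
\]

\begin{theorem}\label{th:entropy}
Under Assumption \ref{ass}, for all $K\le\infty$ and $\epsilon\in(0,1]$,
\[
\log N(\epsilon,\cQ_K,h)\le C\,E_d(K,\epsilon).
\]
\end{theorem}

The net used in Theorem 2 of \cite{Lec} approximates every component within $\epsilon$, which multiplies the entropy by $K$. Here the factor is at most $\sqrt K$.

\subsection{Construction of the estimator}

We define
\[
\overline r_d(K,n)=\begin{cases}
K^{2/5}n^{-4/5}\wedge n^{-2/3},&d=1,\\
[K\log(en)]^{1/3}n^{-2/3}\wedge[\log(en)/n]^{5/9},&d=2,\\
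n^{-1/2}\log^2(en),&d=3,\\
n^{-2/(d+1)},&d\ge4.
\end{cases}
\]
For $K\in\{1,\dots,n\}\cup\{\infty\}$, Theorem \ref{th:entropy} provides a net $\mathcal N_K\subset\cQ_K$ of radius $\overline r_d(K,n)^{1/2}$ with $\log|\mathcal N_K|\le Cn\overline r_d(K,n)$. Let $\mathcal N$ be the union of these nets. For $q\in\mathcal N$, let $\Delta(q)$ be the smallest value of $\log[(n+1)|\mathcal N_K|]$ over the nets containing $q$, so that $\sum_qe^{-\Delta(q)}\le1$. With $\psi(x)=(x-1)/(x+1)$, $\psi(\infty)=1$ and $0/0=1$, we set
\[
\mathbf T(q,q')=\sum_{i=1}^n\psi\left(\sqrt{\frac{q'(X_i)}{q(X_i)}}\right),\qquad
\Upsilon(q)=\max_{q'\in\mathcal N}\left[\mathbf T(q,q')-18\Delta(q')\right]+18\Delta(q).
\]
The estimator $\hat p$ is a minimizer of $\Upsilon$ over $\mathcal N$. This is the penalized $\rho$-estimation criterion of \cite{BB}.

\subsection{The performance of the estimator}

\begin{theorem}\label{th:upper}
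Under Assumption \ref{ass}, for every $\mathbf P^*$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:oracle}
\mathbf h^2(\mathbf P^*,\hat p)\le C\inf_{K\le\infty}\left[\mathbf h^2(\mathbf P^*,\cQ_K)+n\overline r_d(K,n)\right]+C\xi .
\end{equation}
In particular, $\cR_n(K)\le C\overline r_d(K,n)$ for all $K$ and $n$.
\end{theorem}

The estimator adapts to $K$ and keeps the robustness properties of those in \cite{Lec}. For instance, if the data are i.i.d.\ with law $(1-\alpha)p+\alpha Q$, where $p\in\cQ_K$ and $Q$ is arbitrary, then \eqref{eq:oracle} gives $\E[h^2(p,\hat p)]\le C[\alpha+\overline r_d(K,n)]$. We make no claim about its computational cost.

\section{Lower bounds}\label{sec:lower}

\subsection{The minimax rates}

\begin{theorem}\label{th:lower}
Let $n\ge1$, $K\le\infty$ and $K_n=K\wedge n^{1/3}$. Under Assumption \ref{ass},
\[
\cR_n(K)\ge c\times\begin{cases}
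K_n^{2/5}n^{-4/5},&d=1,\\
\left[K_n\log(en/K_n^3)\right]^{1/3}n^{-2/3},&d=2,\\
n^{-2/(d+1)},&d\ge3.
\end{cases}
\]
\end{theorem}

The case $d\ge3$ uses the one-component construction of \cite{KS} and is included for completeness. Theorems \ref{th:upper} and \ref{th:lower} immediately give the following.

\begin{corollary}\label{cor:rates}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[a)] If $d=1$, then $\cR_n(K)\asymp K^{2/5}n^{-4/5}\wedge n^{-2/3}$ for all $K\le\infty$.
\item[b)] If $d=2$ and $K\le n^\gamma$ with $0\le\gamma<1/3$, then $\cR_n(K)\asymp[K\log(en)]^{1/3}n^{-2/3}$, where the lower constant also depends on $\gamma$.
\item[c)] If $d\ge4$, then $\cR_n(K)\asymp n^{-2/(d+1)}$ for all $K\le\infty$.
\end{itemize}
\end{corollary}

In the other cases our bounds do not match. Their ratio is at most $C\log^{5/9}(en)$ for $d=2$ and $C\log^2(en)$ for $d=3$.

\subsection{Application to the estimation of a bivariate log-concave density}

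For a single density, the constraints involving $M$ can be removed by standardizing the data.

\begin{corollary}\label{cor:single}
Let $\mathcal F$ be the class of all log-concave densities on $\R^2$. There are universal constants $c,C>0$ such that, for all $n\ge2$,
\[
c\,\frac{(\log n)^{1/3}}{n^{2/3}}\le\inf_{\hat f}\sup_{f\in\mathcal F}\E_f\left[h^2(f,\hat f)\right]\le C\,\frac{(\log n)^{1/3}}{n^{2/3}} .
\]
\end{corollary}

Since we bound covering numbers rather than bracketing numbers, this does not tell whether the maximum likelihood estimator attains the rate.

\appendix

\section{Risk bounds}

\subsection*{Proof of Theorem \ref{th:upper}}

Write $H(q)=\mathbf h^2(\mathbf P^*,q)$. By Proposition 3 of \cite{BB}, we have $\E[\mathbf T(q,q')]\le4H(q)-\frac38H(q')$, and the second moments of the $n$ terms of $\mathbf T(q,q')$ sum to at most $3\sqrt2\,[H(q)+H(q')]$. These terms lie in $[-1,1]$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-\xi}$,
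\[
\mathbf T(q,q')\le5H(q)-\tfrac14H(q')+18\left[\Delta(q)+\Delta(q')+\xi\right]\quad\text{for all }q,q'\in\mathcal N .
\]
Fix $q\in\mathcal N$ and put $Z=5H(q)+36\Delta(q)+18\xi$. On this event $\Upsilon(q)\le Z$. Since $\mathbf T$ is antisymmetric, we also have $\Upsilon(\hat p)\ge\frac14H(\hat p)-Z$. Hence $H(\hat p)\le8Z$.

If $q\in\mathcal N_K$, then $\Delta(q)\le Cn\overline r_d(K,n)$. Minimizing over $q\in\mathcal N_K$ gives \eqref{eq:oracle} for $K\le n$ and $K=\infty$. For $K>n$ we use $\cQ_K\subset\cQ_\infty$ and $\overline r_d(K,n)\asymp\overline r_d(\infty,n)$. Integration in $\xi$ bounds $\cR_n(K)$.

\subsection*{Proof of Corollary \ref{cor:single}}

The lower bound is Theorem \ref{th:lower} with $K=1$, $s=0$ and $M=4$.

For the upper bound we use Corollary 6 of \cite{KS}. For a small universal $a>0$, the log-concave densities whose mean and covariance are within $a$ of $0$ and of the identity have a common exponential envelope. They are also uniformly bounded below at each point near $0$, hence on a fixed ball by log-concavity. A fixed dilation therefore maps them into $\cP_{M,0}$ for a universal $M$.

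Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and covariance of the first half of the sample. The envelope bounds the fourth moments of isotropic log-concave laws. By Chebyshev's inequality, the image of $f$ under $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$ is in the above class with probability at least $1-C/n$. We transform and dilate the second half of the sample, apply Theorem \ref{th:upper}, and map the estimator back. Since $h$ is affine invariant and bounded by $1$, the risk is at most $C\overline r_2(1,n)+C/n$.

\section{Lower bounds}

The three constructions rely on the following variant of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $p_\omega=p_0+\sum_{i=1}^m\omega_iv_i$, $\omega\in\{-1,1\}^m$, be densities bounded by $M$. Assume that $\|v_i\|_2=a$ for all $i$, that $\sum_{i,i'}\langle v_i,v_{i'}\rangle^2\le\Gamma ma^4$, and that $h^2(p_\omega,p_{\omega'})\le1/(32\Gamma^2n)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator satisfies
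\[
\max_\omega\E_{p_\omega}\left[h^2(p_\omega,\hat p)\right]\ge\frac{ma^2}{16M}.
\]
\end{lemma}

The models are nested, so we may assume $K\le n^{1/3}$ and $s\ge1$.

\subsection*{Proof of Theorem \ref{th:lower} for $d=1$}

Let $b=1\wedge(M-2)$, $x_k=1+(k-1)b/K$ and $l=\lceil(n/K^3)^{1/5}\rceil$. Fix a smooth function $\phi\ne0$ with compact support in $(0,1)$ and $\int\phi=0$. The component $f_k$ equals a constant $c_k$ on $[-1,x_k]$, satisfies
\[
f_k\left(x_k+\frac{bu}K\right)=c_k\left(1-\frac{u^2}2\right)^{1/s}+\1_{k\le\lceil K/2\rceil}\,\frac\beta{l^2}\sum_{i=0}^{l-1}\omega_{k,i}\,\phi(lu-i),\qquad 0\le u\le1,
\]
and vanishes elsewhere. The normalizing constant $c_k\in[1/(2+b),1/2]$ does not depend on $\omega$. The second derivative of $f_k^s$ with respect to $u$ is $-c_k^s+O(\beta)$, and its first derivative vanishes at $u=0$. So $f_k\in\cP_{M,s}$ when $\beta$ is a small constant.

Let $p_\omega=K^{-1}\sum_kf_k$. There are $m=l\lceil K/2\rceil$ perturbations. Their supports are disjoint, so $\Gamma=1$, and $a^2\asymp\beta^2K^{-3}l^{-5}$. On each support at least half of the components are bounded below. Thus $p_\omega\ge c$ there, and neighbours satisfy $h^2\le Ca^2\le C\beta^2/n$. For small $\beta$, Lemma \ref{lem:assouad} gives $\cR_n(K)\ge cK^{-2}l^{-4}\ge cK^{2/5}n^{-4/5}$.

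\subsection*{Proof of Theorem \ref{th:lower} for $d=2$}

We choose a small constant $\beta$, and then a small constant $c_0$. Let $j_0$ be the least integer with $8^{j_0}\ge K/\beta^3$, and set
\[
J=1+\lfloor\log_{64}(n/K^3)\rfloor,\qquad\kappa=\frac\beta{2J},\qquad\eta^3=\frac{c_0K^2J^2}n .
\]
For $j_0<j\le j_0+J$, put $\rho_j=4^{-j}$ and $\delta_j=(2^j\eta)^{1/2}$. Since $8^JJ^2\le64^J\le64n/K^3$, we have $\delta_j\le1$ when $c_0$ is small.

\medskip\noindent\emph{One component.} Write $\rho(x)=1-|x|^2$. On the disc $D=\{\rho\ge4^{-j_0-J}\}$, let
\[
F_0=1+\kappa\log\left(1\wedge4^{j_0}\rho\right).
\]
The second derivative of $-\log\rho$ at $x$ in the direction $y$ is
\[
Q_x(y)=\frac{2|y|^2}{\rho(x)}+\frac{4\langle x,y\rangle^2}{\rho(x)^2},
\]
and $(\partial_y\log\rho)^2\le Q_x(y)$.

In the annulus $\{\rho_j<\rho<4\rho_j\}$ we take a polar grid with $\lceil1/\delta_j\rceil$ equally spaced radii and $\lceil1/(\delta_j\sqrt{\rho_j})\rceil$ equally spaced angles. At each grid point $x_T$ we centre a rectangle $T$ with radial side $c\delta_j\rho_j$ and tangential side $c\delta_j\sqrt{\rho_j}$. The square of the second length is at most the first. So, for small $c$, the rectangles are disjoint and lie in the annulus. Each annulus contains $\asymp1/\eta$ of them, of area $\asymp\eta\rho_j$, and their total number is $m_0\asymp J/\eta$.

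Let $A_T$ be the linear map sending $T-x_T$ onto $[-1,1]^2$, with the radial direction $\nu_T=x_T/|x_T|$ as first coordinate. Fix a smooth $\phi\ne0$ with compact support in $(-1,1)^2$. We define
\[
u_T(x)=c_1\kappa\delta_j^2\,(\partial_1\phi)(A_T(x-x_T)),\qquad F_\omega=\Big(F_0+\sum_T\omega_Tu_T\Big)\1_D .
\]
Then $\int u_T=0$, and $\|u_T\|_2^2\asymp\kappa^2\eta^3$ has the same value for all $T$.

For $x\in T$ we have $|x-\nu_T|\le C\sqrt{\rho_j}$, which gives $|A_Ty|^2\le C\delta_j^{-2}Q_x(y)$. For a small constant $c_1$, it follows that
\[
|\partial_y^2u_T|\le\tfrac\kappa2\,Q_x(y),\qquad(\partial_yu_T)^2\le\kappa^2Q_x(y),\qquad|F_\omega-1|\le\beta\ \text{ on }D .
\]
On $D\cap\{\rho<4^{-j_0}\}$ we therefore have, for small $\beta$,
\[
F_\omega\,\partial_y^2F_\omega+(s-1)(\partial_yF_\omega)^2\le\kappa\,Q_x(y)\left(-\tfrac14+4s\kappa\right)\le0 ,
\]
so $F_\omega^s$ is locally concave there. Near any other point of $D$, it is the minimum of $1$ and $[1+\kappa\log(4^{j_0}\rho)]^s$, which is locally concave by the same computation. Hence $F_\omega$ is $s$-concave.

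\medskip\noindent\emph{The mixture.} Let $K'=(K-1)\vee1$. Given $z_1,\dots,z_{K'}\in\beta B$, we take $f_k$ proportional to $F_{\omega_k}(\cdot-z_k)$, with a separate sign vector $\omega_k$ for each $k$. If $K=1$, then $p_\omega=f_1$. Otherwise $p_\omega$ gives the weight $1/(2K')$ to each $f_k$ and the weight $1/2$ to the uniform density on $(1+\beta)B$.

All the components are within $O(\beta)$ of $1/|B|$ on their supports, and these contain $(1-2\beta)B$. After dilation by $1/(1-2\beta)$, which leaves $h$ unchanged, they belong to $\cP_{M,s}$. The family $(p_\omega)$ has the form required in Lemma \ref{lem:assouad}, with
\[
m=K'm_0\asymp KJ/\eta,\qquad a^2\asymp\kappa^2\eta^3/K^2\asymp c_0/n .
\]
Since $p_\omega\ge c$ on the supports of the perturbations, neighbours satisfy $h^2\le Cc_0/n$.

\medskip\noindent\emph{Choice of the centres.} We now find $z_k$ for which $\Gamma$ is bounded independently of $c_0$. Let $e_T=u_T/\|u_T\|_2$ and $S=\sum_T|\hat e_T|^2$, where the hat denotes the Fourier transform. We have $|\widehat{\partial_1\phi}(\zeta)|\le C|\zeta_1|/|\zeta|$. If $T$ is in the $j$-th annulus and $\vartheta$ is the angle between $\zeta$ and $\nu_T$, a change of variables gives
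\[
|\hat e_T(\zeta)|^2\le C\eta\rho_j\left(1\wedge\rho_j\cot^2\vartheta\right).
\]
The angles of the grid are equally spaced, at most $2\pi\sqrt{\rho_j}$ apart. So the last factor is at most $C\sqrt{\rho_j}$ on average over the annulus. Summing over the rectangles and then over $j$, we get
\[
\sup S\le C\sum_{j>j_0}\rho_j^{3/2}\le C/K .
\]
Draw the $z_k$ independently and uniformly in $\beta B$. For $k\ne k'$, the difference $z_k-z_{k'}$ has a bounded density, and Plancherel's identity gives
\[
\E\sum_{T,T'}\langle e_T(\cdot-z_k),e_{T'}(\cdot-z_{k'})\rangle^2\le C\int S^2\le\frac CK\int S\le\frac{Cm_0}K .
\]
For $k=k'$ the sum equals $m_0$. Summing over $k$ and $k'$ shows that $\Gamma\le C$ for some choice of the centres. We finally take $c_0$ small enough for Lemma \ref{lem:assouad} to apply, and obtain
\[
\cR_n(K)\ge\frac{cKJ}{n\eta}\ge c\,(KJ)^{1/3}n^{-2/3},\qquad J\asymp\log(en/K^3).
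\]

\subsection*{Proof of Theorem \ref{th:lower} for $d\ge3$}

Choose $r>1$ with $1/M<|rB|<M$, and let $\delta=c_0n^{-2/(d+1)}$. The ball $rB$ contains $m\asymp\delta^{-(d-1)/2}$ pairs of caps of height $\delta$, all disjoint. As in \cite{KS}, we remove one cap from each pair according to $\omega$, and let $p_\omega$ be uniform on what remains. For small $c_0$ we have $p_\omega\in\cP_{M,s}$. Here $\Gamma=1$, and both $a^2$ and the squared distance between neighbours are of order $\delta^{(d+1)/2}$. Lemma \ref{lem:assouad} gives $\cR_n(1)\ge c\delta$.

\section{Entropy bounds}

We use four classical results. We write $\Delta_\ell^2g(x)=g(x+\ell)-2g(x)+g(x-\ell)$.
\begin{itemize}
\item[(F1)] For $d\ge2$, the compact convex subsets of $B$ have $\delta$-entropy at most $C\delta^{-(d-1)/2}$ in Hausdorff distance. The convex functions on $[0,1]^2$ that are bounded by $A$ and $A$-Lipschitz have $\delta$-entropy at most $CA/\delta$ in the uniform norm \cite{Bro}.
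\item[(F2)] The monotone functions $[0,1]\to[0,1]$ have $\eta$-entropy at most $C/\eta$ in $L_2$ \cite[Theorem 2.7.5]{VW}.
\item[(F3)] For $A\ge1$, the functions $g:[0,1]\to[0,1]$ with $\int_\ell^{1-\ell}|\Delta_\ell^2g|^{4/9}\le(A\ell^2)^{4/9}$ for all $\ell<1/2$ have $\eta$-entropy at most $C\sqrt{A/\eta}$ in $L_2$. This is the entropy bound for balls of the Besov space $B^2_{\tau,\infty}$, valid when $2>1/\tau-1/2$, with $\tau=4/9$; see \cite{BM} or \cite[Section 3.3]{ET}.
\item[(F4)] The Gaussian width $\mathrm w(F)$ of a subset of a Hilbert space satisfies the inequalities of Sudakov and Dudley \cite{LT},
\[
c\,\epsilon\sqrt{\log N(\epsilon,F)}\le\mathrm w(F)\le C\int_0^\infty\sqrt{\log N(\eta,F)}\,d\eta .
\]
\end{itemize}
The centres of a cover can be moved into the covered set by doubling the radius. It is therefore enough to cover $\{\sqrt p:p\in\cQ_K\}$ by $L_2$-balls of radius $C\epsilon$. We only consider finite mixtures, since the covers that do not depend on $K$ also cover $\cQ_\infty$. We may assume $-1<s<0$ if $d=1$, and $s=0$ if $d\ge2$.

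Let $t_j=M^{1-2j}$ for $j\ge0$. For an $s$-concave $f\le M$, the set $D_j=\{f\ge t_{j+1}\}$ is convex, and $\varphi_j=1-\chi_s(1\wedge f/t_j)/\chi_s(M^{-2})$ is a concave function from $D_j$ to $[0,1]$. We have
\begin{equation}\label{eq:layers}
f=\sum_{j\ge0}(f\wedge t_j-t_{j+1})_+=\sum_{j\ge0}t_j\,\theta(\varphi_j)\1_{D_j},
\end{equation}
where $\theta(u)=\chi_s^{-1}\big((1-u)\chi_s(M^{-2})\big)-M^{-2}$ is smooth and increasing from $[0,1]$ into $[0,1]$.

Let $f\in\cP_{M,s}$. If $f(x)\ge1/(2M)$, then $f\ge1/(2M)$ on the convex hull of $B\cup\{x\}$, which forces $|x|\le C$. Concavity along rays then gives $\chi_s(f(x))\le C-c|x|$ on $\{f>0\}$. Consequently
\begin{equation}\label{eq:radii}
B\subset D_j\subset R_jB,\qquad R_j=Ct_j^s\ \text{ if }s<0,\qquad R_j=C(j+1)\ \text{ if }s=0 .
\end{equation}

\subsection*{Proof of Theorem \ref{th:entropy} for $d=1$}

\begin{lemma}\label{lem:line}
Consider the functions $\sum_{k=1}^K\alpha_kg_k$, where $\alpha_k\ge0$, $\sum_k\alpha_k\le1$ and the $g_k:[0,1]\to[0,1]$ are $s$-concave. For all $\eta>0$, their $\eta$-entropy in $L_2$ is at most $C(\sqrt{K/\eta}\wedge\eta^{-1})$. The second bound holds for the union over $K$.
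\end{lemma}

By symmetry we work on $[0,\infty)$. For $f\in\cP_{M,s}$ and $0\le x\le y$, we have $f(x)\ge f(0)\wedge f(y)\ge f(y)/M^2$. So the nonincreasing function $p^*(x)=\sum_kw_k\sup_{y\ge x}f_k(y)$ satisfies $p\le p^*\le M^2p$.

The interval $I_j=\{t_{j+1}<p^*\le t_j\}$ lies in $[0,R_j]$, and $\sum_kw_k\sup_{I_j}f_k\le t_j$. Hence $t_j^{-1}p\1_{I_j}$, rescaled to $[0,1]$, belongs to the class of Lemma \ref{lem:line}. As $p$ varies, the functions $p\1_{I_j}$ thus admit a net of radius $t_j\sqrt{R_j}\,\eta_j$, chosen among them, with entropy at most $C(\sqrt{K/\eta_j}\wedge\eta_j^{-1})$.

These functions take their values in $\{0\}\cup[t_{j+2},\infty)$, where the square root is $t_{j+2}^{-1/2}$-Lipschitz. Their square roots are therefore approximated within $C\sqrt{t_jR_j}\,\eta_j\le Ct_j^{(1+s)/2}\eta_j$. We take $\eta_j=\epsilon\,t_j^{-(1+s)/4}$ and use $\sqrt p=\sum_j\sqrt{p\1_{I_j}}$. The errors sum to at most $C\epsilon$, and the entropies to at most $CE_1(K,\epsilon)$.

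\subsection*{Proof of Theorem \ref{th:entropy} for $d\ge2$}

For functions $g$ and $W\ge0$, we define
\[
[g]_W^2=\int\frac{g^2}W\wedge|g| ,
\]
the integrand being $|g|$ where $W=0$. The function $x\mapsto(x/\sqrt W)\wedge\sqrt x$ is increasing and subadditive, so $[\cdot]_W$ satisfies the triangle inequality. Moreover,
\begin{equation}\label{eq:bracket}
\big\|\sqrt{(p+g)_+}-\sqrt p\big\|_2\le[g]_p .
\end{equation}
From now on, $C_R$ denotes a quantity bounded by $CR^C$. We consider the functions
\begin{equation}\label{eq:P}
P=\sum_{k=1}^Kw_k\,\theta(\varphi_k)\1_{D_k},\qquad W=\sum_{k=1}^Kw_k\1_{D_k},
\end{equation}
where the weights sum to $1$, the $D_k$ are convex bodies with $B\subset D_k\subset RB$, and the $\varphi_k:D_k\to[0,1]$ are concave.

\begin{proposition}\label{prop:layer}
Let $R\ge1$, $K\le\infty$ and $\epsilon\in(0,1]$. There is a set $\mathcal G$ of functions with $\log|\mathcal G|\le C_RE_d(K,\epsilon)$ such that every finite sum \eqref{eq:P} with at most $K$ terms satisfies $[P-g]_W\le C_R\epsilon$ for some $g\in\mathcal G$.
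\end{proposition}

By \eqref{eq:layers} and \eqref{eq:radii}, we can write $p=\sum_jt_jP_j$, where $(P_j,W_j)$ has the form \eqref{eq:P} with $R=R_j=C(j+1)$. Since $p\ge t_jW_j/M^2$, we have $[t_jg]_p\le M\sqrt{t_j}\,[g]_{W_j}$ for every $g$.

We approximate $P_j$ by some $g_j$, using Proposition \ref{prop:layer} with $\epsilon_j=M^{j/2}\epsilon$. If $\epsilon_j>1$, the choice $g_j=0$ already has error at most $C_{R_j}\epsilon_j$. Then
\[
\Big[p-\sum_jt_jg_j\Big]_p\le\epsilon\sum_jC_{R_j}M^{-j/2}\le C\epsilon .
\]
As $E_d(K,\epsilon_j)\le M^{-j/2}E_d(K,\epsilon)$, the entropies sum to at most $CE_d(K,\epsilon)$. We conclude with \eqref{eq:bracket}.

\subsection*{Proof of Proposition \ref{prop:layer}}

We may assume $\epsilon=2^{-I}$ with $I\ge1$, and that all convex sets are closed. The $i$-th \emph{shell} of a convex set $A\subset RB$ is
\[
\partial_iA=\{x\in A:\dist(x,A^c)\le R4^{-i}\}.
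\]
There is a convex set $A^{(i)}$ with $A\setminus\partial_iA\subset A^{(i)}\subset A$, taken from a fixed family of log-cardinality at most $C2^{i(d-1)}$. Indeed, let $\delta=R4^{-i}/2$, choose by (F1) a convex $A'$ within Hausdorff distance $\delta$ of $A$, and put $A^{(i)}=\{x:x+\delta B\subset A'\}$. We may take $A^{(0)}=\emptyset$.

\begin{lemma}\label{lem:chain}
Fix $0\le i_0\le I$, positive integers $m_i$, and families of sets $\mathcal A_i$ with $\log|\mathcal A_i|\le C2^{i(d-1)}$. There is a set $\mathcal G$ with $\log|\mathcal G|\le C\sum_{i_0<i\le I}m_i2^{i(d-1)}$ and the following property. Let $w_k$, $D_k$, $W$ be as in \eqref{eq:P}, with any finite number of terms. Let $A_k$ be measurable sets and $A_{k,i}\in\mathcal A_i$, $i_0\le i\le I$. Assume that each symmetric difference $A_k\triangle A_{k,i}$ lies in the $i$-th shell of some convex subset of $D_k$. Then some $g\in\mathcal G$ satisfies
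\[
\Big[\sum_kw_k\big(\1_{A_k}-\1_{A_{k,i_0}}\big)-g\Big]_W\le C_R\left(2^{-I}+\sum_{i_0<i\le I}2^{-i}\sqrt{\frac{\log(1+m_i)}{m_i}}\right).
\]
\end{lemma}

The right-hand side is at most $C_R\epsilon$ for each of the following choices:
\begin{equation}\label{eq:choices}
\begin{array}{lll}
d\ge4:&m_i=6^{I-i},&\log|\mathcal G|\le C2^{I(d-1)};\\
d=3:&m_i=I^34^{I-i},&\log|\mathcal G|\le CI^44^I;\\
d=2:&m_i=\lceil I4^{I-i}(3/2)^{i-i_0}\rceil,&\log|\mathcal G|\le CI4^I2^{-i_0}.
\end{array}
\end{equation}

\medskip\noindent\emph{Bounds that do not involve $K$.} The function $\theta(\varphi_k)\1_{D_k}$ is within $\epsilon^2$ of a finite average of indicators of its level sets, which are convex. Up to an error $C_R\epsilon$, and after repeating the $D_k$, we may thus assume $P=\sum_kw_k\1_{A_k}$ with $A_k\subset D_k$ convex. This does not change $W$.

For $d\ge3$, we apply Lemma \ref{lem:chain} with $i_0=0$ and $A_{k,i}=A_k^{(i)}$, which ends the proof.

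For $d=2$, we take $i_0=\lfloor2I/5\rfloor$ and $A_{k,i}=A_k^{(i)}$ for $i>i_0$. We let $A_{k,i_0}$ be the union of the squares of a fixed grid of side $R4^{-i_0-1}$ that lie in $A_k^{(i_0+1)}$. It contains $A_k\setminus\partial_{i_0}A_k$. The function $\sum_kw_k\1_{A_{k,i_0}}$ is determined by its values on $C16^{i_0}$ squares, and we round these to multiples of $\epsilon^2$. With \eqref{eq:choices}, the total entropy is at most $CI(16^{i_0}+4^I2^{-i_0})\le CI2^{8I/5}$.

\medskip\noindent\emph{The bound $\sqrt{KI}\,2^I$ in the plane.} By the previous bound we may assume $K\le I2^{6I/5}$. Choose $i_0\ge0$ with $2^{i_0}\asymp2^I\sqrt{I/K}$. Let $\tilde D_k$ be the convex hull of $B\cup D_k^{(i_0)}$, and let $\tilde w_k$ be $w_k$ rounded down to a multiple of $\epsilon^2/K$. The logarithm of the number of possible lists $(\tilde w_k,\tilde D_k)_{k\le K}$ is at most $CK(I+2^{i_0})\le C\sqrt{KI}\,2^I$. Up to an error $C_R\epsilon$, we have $P=P'+P''$ with
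\[
P'=\sum_kw_k\theta(\varphi_k)\1_{D_k\setminus\tilde D_k},\qquad P''=\sum_k\tilde w_k\theta(\varphi_k)\1_{\tilde D_k}.
\]

If $i_0\ge I$, then $[P']_W^2\le\|P'\|_1\le C_R\epsilon^2$. Otherwise we replace $P'$, as above, by an average of indicators of sets $A\setminus\tilde D_k$ with $A\subset D_k$ convex. Such a set lies in $\partial_{i_0}D_k$. We approximate it by $\emptyset$ at level $i_0$ and by $A^{(i)}\setminus\tilde D_k$ at level $i>i_0$. Lemma \ref{lem:chain} and \eqref{eq:choices} then approximate $P'$ within $C_R\epsilon$, with entropy at most $CI4^I2^{-i_0}\le C\sqrt{KI}\,2^I$.

We now fix the list $(\tilde w_k,\tilde D_k)$ and turn to $P''$. Since $\tilde W=\sum_k\tilde w_k\1_{\tilde D_k}\le W$, it suffices to cover the possible $P''$ in the fixed Hilbert space $L_2(dx/\tilde W)$. We discard the zero weights and normalize the others, whose sum is at least $3/4$. We also drop the tildes. Put $\Lambda(x)=x\sqrt{\log(2+x)}$. We need three lemmas.

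\begin{lemma}\label{lem:single}
For every convex body $S\subset\R^2$ and $\eta>0$, the concave functions $S\to[0,1]$ have $\eta$-entropy at most $\Lambda(C|S|^{1/2}/\eta)$ in $L_2(S)$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $F_1,\dots,F_m$ be subsets of a Hilbert space with $\log N(\eta,F_i)\le\Lambda(b_i/\eta)$ for all $\eta>0$, and let $b=(\sum_ib_i^{2/3})^{3/2}$. Then $\log N(\epsilon,F_1+\dots+F_m)\le C\Lambda(b/\epsilon)$ for all $\epsilon>0$.
\end{lemma}

\begin{lemma}\label{lem:exposed}
Let $d=2$, $t>0$, and $w_k$, $D_k$, $W$ be as in \eqref{eq:P}. Each set $D_k\cap\{W<t\}$ can be covered, up to a null set, by at most countably many convex sets $S\subset D_k$, in such a way that the sums $\sigma_{k,t}=\sum_S|S|^{1/3}$ satisfy
\[
\sigma_{k,t}\le C_R\qquad\text{and}\qquad\sum_kw_k\sigma_{k,t}\le C_Rt^{2/3}.
\]
\end{lemma}

For $t=2,1,1/2,\dots$, we cut $D_k\cap\{t/2\le W<t\}$ into disjoint measurable pieces $A$, one inside each set $S$ of Lemma \ref{lem:exposed}. The pieces do not depend on the $\varphi_k$. As $W$ takes finitely many values, we may discard all but finitely many of them, with an error at most $\epsilon$.

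What remains of $P''$ belongs to the Minkowski sum of the classes $\{w_k\theta(\varphi)\1_A\}$, where $\varphi:S\to[0,1]$ is concave. By Lemma \ref{lem:single}, such a class satisfies the assumption of Lemma \ref{lem:sum} in $L_2(dx/W)$ with $b_i=Cw_k\sqrt{|S|/t}$. H\"older's inequality and Lemma \ref{lem:exposed} give
\begin{align*}
b^{2/3}\le C\sum_tt^{-1/3}\sum_kw_k^{2/3}\sigma_{k,t}
&\le CK^{1/3}\sum_tt^{-1/3}\Big(\sum_kw_k\sigma_{k,t}^{3/2}\Big)^{2/3}\\
&\le C_RK^{1/3}\sum_tt^{-1/3+4/9}\le C_RK^{1/3}.
\end{align*}
By Lemma \ref{lem:sum}, the entropy of the possible $P''$ is at most $C\Lambda(C_R\sqrt K\,2^I)\le C_R\sqrt{KI}\,2^I$. This proves the proposition.

\section{Lemmas}

\subsection*{Proof of Lemma \ref{lem:assouad}}

Let $\omega$ be uniform, $\hat\omega=\E[\omega\mid X_1,\dots,X_n]$ and $\Sigma=\E[\hat\omega\hat\omega^T]$. The eigenvalues of $\Sigma$ lie in $[0,1]$. The quantity $\E|\hat\omega_i|$ is the total variation distance between the laws of the sample given $\omega_i=1$ and given $\omega_i=-1$. It is at most the largest value of $\sqrt{2nh^2}$ over neighbours, hence at most $1/(4\Gamma)$. So $\tr\Sigma^2\le\tr\Sigma\le m/(4\Gamma)$.

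Let $G$ be the Gram matrix of the $v_i$. The Bayes risk for the squared $L_2$ loss is
\[
\tr G-\tr(G\Sigma)\ge ma^2-\sqrt{\tr G^2\,\tr\Sigma^2}\ge ma^2/2 .
\]
We conclude with $h^2(p_\omega,\hat p)\ge\|p_\omega-\hat p\wedge M\|_2^2/(8M)$.

\subsection*{Proof of Lemma \ref{lem:line}}

Each $g_k$ is unimodal. Thus $g=\sum_k\alpha_kg_k$ is the difference of two monotone functions with values in $[0,1]$, and (F2) gives the bound $C/\eta$.

For the other bound we sum weak-type estimates, in the manner of \cite{STW}. By \eqref{eq:layers}, $g=\sum_ia_iu_i$ with $\sum_i\sqrt{a_i}\le C\sum_k\sqrt{\alpha_k}\le C\sqrt K$. Each $u_i$ has the form $u=\theta(\varphi)\1_D$, where $D$ is an interval and $\varphi:D\to[0,1]$ is concave. We claim that for all $\ell,r>0$ there is a set $Z$ with
\[
|Z|\le8r\qquad\text{and}\qquad\int_{Z^c}|\Delta_\ell^2u|\le C\ell^2/r .
\]
If $r\le\ell$, we take $Z=\emptyset$, since $u$ has variation at most $2$. If $r>\ell$, we let $Z$ be the $2r$-neighbourhood of the endpoints of $D$. On the part of $D$ at distance at least $r$ from the endpoints, $\varphi'$ is monotone and bounded by $1/r$. There $u'=\theta'(\varphi)\varphi'$ has variation at most $C/r$, and the claim follows.

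Given $\lambda>0$, we apply the claim to $u_i$ with $r_i=\ell\sqrt{a_i/\lambda}$. By Markov's inequality,
\[
\big|\{|\Delta_\ell^2g|>\lambda\}\big|\le8\sum_ir_i+\frac{C\ell^2}\lambda\sum_i\frac{a_i}{r_i}\le C\sqrt{K\ell^2/\lambda}.
\]
Since $4/9<1/2$, integration in $\lambda$ gives $\int_0^1|\Delta_\ell^2g|^{4/9}\le(CK\ell^2)^{4/9}$. We conclude with (F3).

\subsection*{Proof of Lemma \ref{lem:chain}}

We first show that for convex sets $A_k'\subset D_k$ and $m\ge1$,
\begin{equation}\label{eq:overlap}
\sum_kw_k\int_{\partial_iA_k'}\frac{dx}{W+1/m}\le C_R4^{-i}\log(1+m).
\end{equation}
The function $F_k=\dist(\cdot,(A_k')^c)\wedge R4^{-i}$ is concave on $A_k'$ and vanishes outside. Its variation along any line is at most $2R4^{-i}$, and $|\nabla F_k|=1$ almost everywhere on the shell. Let $o$ range over the $2d$ points $\pm e_1,\dots,\pm e_d$. Almost everywhere,
\[
\1_{\partial_iA_k'}(x)\le|\nabla F_k(x)|\le\sum_o|\langle\nabla F_k(x),x-o\rangle| .
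\]
We integrate each term in polar coordinates around $o$. Since $o$ belongs to all the $D_k$, a given ray meets $D_k$ in a segment $[0,r_k]$. Order the indices so that $r_1\ge r_2\ge\cdots$. Then $W\ge w_1+\dots+w_k$ on $[0,r_k]$, and the contribution of this ray is
\[
\sum_kw_k\int_0^{r_k}\frac{r^d|\partial_rF_k|}{W+1/m}\,dr\le C_R4^{-i}\sum_k\frac{w_k}{w_1+\dots+w_k+1/m}\le C_R4^{-i}\log(1+m).
\]
This proves \eqref{eq:overlap}.

Fix $i_0<i\le I$. Let $g_k=\1_{A_{k,i}}-\1_{A_{k,i-1}}$ and $v=\sum_kw_k|g_k|$. Draw $m_i$ independent indices with law $w$, and let $\bar g_i$ be the average of the corresponding $g_k$. The error $Y=\bar g_i-\sum_kw_kg_k$ satisfies $\E Y^2\le v/m_i$ and $\E|Y|\le2v$ pointwise. Each $g_k$ is supported by two shells, of levels $i-1$ and $i$. So \eqref{eq:overlap} gives
\[
\E\,[Y]_W^2\le\frac3{m_i}\int\frac v{W+1/m_i}\le C_R4^{-i}\,\frac{\log(1+m_i)}{m_i}.
\]
Some realization of $\bar g_i$ achieves this bound, and it is one of at most $(|\mathcal A_i||\mathcal A_{i-1}|)^{m_i}$ functions. We let $\mathcal G$ be the set of all possible sums $\sum_i\bar g_i$. The remainder $\sum_kw_k(\1_{A_k}-\1_{A_{k,I}})$ has $L_1$ norm at most $C_R4^{-I}$, by \eqref{eq:overlap} with $m=1$. The triangle inequality ends the proof.

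\subsection*{Proof of Lemma \ref{lem:single}}

By John's theorem and affine invariance, we may assume $S\subset B$ and $|S|\ge c$. One ball suffices for large radii. It is thus enough to describe $\varphi$ within $C\eta$ by $C\eta^{-1}\sqrt{\log(1/\eta)}$ bits, for $\eta\le1/2$.

The support function of the graph of $\varphi$,
\[
\Phi(\nu)=\sup_{x\in S}\left[\nu_1x_1+\nu_2x_2+\nu_3\varphi(x)\right],\qquad\nu\in\R^3,
\]
is convex and $\sqrt2$-Lipschitz. Suppose we know a function $\tilde\Phi$ such that
\begin{equation}\label{eq:dual}
\Phi(\nu)\le\tilde\Phi(\nu)\le\Phi(\nu)+C\eta\sqrt{\nu_3}\qquad\text{whenever }\|\nu\|_\infty=1\text{ and }\nu_3\ge\eta^2 .
\end{equation}
Let $\tilde\varphi(x)=1\wedge\inf_\nu[\tilde\Phi(\nu)-\nu_1x_1-\nu_2x_2]/\nu_3$, the infimum being over the same $\nu$. Then $\tilde\varphi\ge\varphi$. At a point of differentiability, put $G=1\vee\|\nabla\varphi(x)\|_\infty$. If $G\le\eta^{-2}$, the choice $\nu=(-\nabla\varphi(x),1)/G$ gives $\tilde\varphi(x)-\varphi(x)\le C\eta\sqrt G$. Otherwise this inequality is trivial. Since $\varphi$ has variation at most $2$ on each line, $\int_SG\le C$, and $\|\tilde\varphi-\varphi\|_2\le C\eta$.

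It remains to describe $\Phi$ within $C\eta\sqrt{\nu_3}$, since adding this tolerance gives \eqref{eq:dual}. On the face $\nu_3=1$ this takes $C/\eta$ bits, by (F1). The four lateral faces are alike, and we consider $g(x,y)=\Phi(1,x,y)$ for $|x|\le1$ and $\eta^2\le y\le1$.

Let $y_j=(7/9)^j$, and let $J\asymp\log(1/\eta)$ be the first index with $y_J\le\eta^2$. The rows $|y-y_j|\le y_j/8$, $0\le j\le J$, cover the domain. The tolerance in row $j$ is $e_j=\eta\sqrt{y_j}$. We set
\[
V_j(x)=g(x,3y_j/2)-2g(x,y_j)+g(x,y_j/2),\qquad a_j=\frac1{y_j}\int_{-1}^1V_j(x)\,dx .
\]
The ratio $V_j(x)/y_j$ is at most the increment of $\partial_yg(x,\cdot)$ over $[y_j/2,3y_j/2]$. These intervals have bounded overlap, so
\begin{equation}\label{eq:budget}
\sum_ja_j\le C .
\end{equation}

Let $\lambda_j=(y_ja_j+Je_j)^{1/2}\le C$. We cut row $j$ into $\lceil1/\lambda_j\rceil$ equal rectangles $T$, with centres $(x_T,y_j)$ and half-width $\ell\asymp\lambda_j$. Put
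\[
U_T=g(x_T+4\ell,y_j)-2g(x_T,y_j)+g(x_T-4\ell,y_j),\qquad\omega_T=U_T+V_j(x_T).
\]
Subtract from $g$ a supporting affine function at the centre of $T$. By convexity, the difference lies in $[0,\omega_T]$ on the rhombus with vertices $(x_T\pm4\ell,y_j)$ and $(x_T,y_j\pm y_j/2)$. This rhombus contains the double of $T$. Once $T$ is rescaled to the unit square, the difference is therefore convex, bounded by $\omega_T$ and $C\omega_T$-Lipschitz.

We record the integer $\lceil\omega_T/e_j\rceil$ and the coefficients of the affine function within $\eta^2$, using $CJ$ bits. We then record the difference within $e_j$, using $C(1+\omega_T/e_j)$ bits by (F1). The number of rectangles in the row takes another $CJ$ bits.

Since $g$ is convex and Lipschitz, $\sum_TU_T\le C\ell$ over the row. Convexity in $x$ also gives
\[
V_j(x_T)\le\tfrac12\left[V_j(x_T+u)+V_j(x_T-u)\right]+U_T,\qquad0\le u\le\ell .
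\]
Averaging over $u$, we get $\sum_T\omega_T\le C(\ell+y_ja_j/\ell)\le C\lambda_j$. As $Je_j\le\lambda_j^2$, the number of bits used for row $j$ is at most
\[
C\left(\frac J{\lambda_j}+\frac{\lambda_j}{e_j}\right)\le\frac{C\lambda_j}{e_j}\le C\left(\frac{\sqrt{a_j}}\eta+\sqrt{\frac J{e_j}}\right).
\]
The first terms sum to at most $C\sqrt J/\eta$, by \eqref{eq:budget} and the Cauchy--Schwarz inequality. So do the second terms, because $(e_j)$ is geometric and $e_J\ge c\eta^2$.

\subsection*{Proof of Lemma \ref{lem:sum}}

Let $\alpha_i=(b_i/b)^{2/3}$, so that $\sum_i\alpha_i=1$, and let $\eta_i=\epsilon\sqrt{\alpha_i}$. Then $b_i/\eta_i=\alpha_ib/\epsilon$. We can split $F_i$ into cells of radius $\eta_i$ whose number has logarithm at most $\Lambda(\alpha_ib/\epsilon)\le\alpha_i\Lambda(b/\epsilon)$. There are thus at most $e^{\Lambda(b/\epsilon)}$ ways to choose one cell in each $F_i$.

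By Dudley's inequality, a cell of $F_i$ has Gaussian width at most
\[
C\int_0^{\eta_i}\sqrt{\Lambda(b_i/\eta)}\,d\eta\le C\eta_i\sqrt{\Lambda(b_i/\eta_i)}\le C\alpha_i\,\epsilon\sqrt{\Lambda(b/\epsilon)} .
\]
Widths add under Minkowski sums, so the sum of the chosen cells has width at most $C\epsilon\sqrt{\Lambda(b/\epsilon)}$. By Sudakov's inequality, its $\epsilon$-entropy is at most $C\Lambda(b/\epsilon)$.

\subsection*{Proof of Lemma \ref{lem:exposed}}

We may always use the single set $S=D_k$. This settles the case $t>1/2$, and lets us enforce $\sigma_{k,t}\le|D_k|^{1/3}$. So let $t\le1/2$. The disc $RB$ is covered by $CR$ rotated copies of the half-strip $\{|x|\le1/2,\ y\ge0\}$, and it suffices to prove the second inequality in one of them. There $D_k=\{0\le y\le g_k(x)\}$. The function $g_k$ is concave from $[-1,1]$ to $[0,R]$, hence $2R$-Lipschitz on $[-1/2,1/2]$.

For $0\le\tau\le1$, we define
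\[
G_\tau(x)=\max\Big\{\sum_k\alpha_kg_k(x):0\le\alpha_k\le w_k,\ \sum_k\alpha_k=\tau\Big\},\qquad q=\frac{G_{2t}-G_t}t .
\]
The function $G_\tau-\sum_kw_kg_k$ is a maximum of convex $2R$-Lipschitz functions. So the measure $G_\tau''$ has total variation at most $8R$ on $(-1/2,1/2)$, and that of $q''$ is at most $16R/t$. Moreover, $q(x)$ is the average of the upper quantiles of orders between $t$ and $2t$ of the values $g_k(x)$, under the weights $w_k$. Hence
\begin{equation}\label{eq:quantile}
\sum_kw_k\1_{g_k(x)\ge q(x)}\ge t,\qquad\sum_kw_k\1_{g_k(x)>q(x)}\le2t .
\end{equation}
By the first inequality, the set to be covered lies in $\{q(x)<y\le g_k(x)\}$.

By the second, the indices for which $g_k>q$ at $-1/2$ or at $1/2$ have total weight at most $4t$. For them we take $S=D_k$, which contributes at most $C_Rt$.

For any other $k$, let $U_k=\{g_k>q\}$ and $\mu_k=|g_k''|+|q''|$. The functions $g_k$ and $q$ agree at the endpoints of each component interval $O$ of $U_k$. On $O$, both stay within $|O|\mu_k(O)$ of their common chord. The region between them therefore lies in a parallelogram of area $2|O|^2\mu_k(O)$, and we let $S$ be its intersection with $D_k$. By \eqref{eq:quantile},
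\[
\sum_kw_k|U_k|\le2t,\qquad\sum_kw_k\mu_k(U_k)\le4R+2t\cdot\frac{16R}t=36R .
\]
H\"older's inequality finally gives
\[
\sum_kw_k\sum_S|S|^{1/3}\le2^{1/3}\Big(\sum_kw_k|U_k|\Big)^{2/3}\Big(\sum_kw_k\mu_k(U_k)\Big)^{1/3}\le C_Rt^{2/3}.
\]

\end{document}
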